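# Monotone Deformations and Entropy-Preserving Transfers for the $\ell_\alpha$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies pairs of $n$-ary probability vectors whose $\ell_\alpha$-norms are ordered for all $\alpha>0$ at once. We prove that any two sorted probability vectors are joined by a path along which every $\ell_\alpha$-norm is monotone. We then characterize the pairs connected by entropy-preserving transfers among three components, and show that the worst case needs exactly $\max\{n-2,2n-8\}$ transfers for $n\ge3$. We also give a necessary and sufficient condition for such transfers to succeed with a catalyst. With a catalyst, one spare letter and an arbitrarily small error, transfers account for every simultaneous norm inequality. As an application, we obtain tight bounds, at every length and size, on the expected mutual information of uniform random codes over uniformly focusing channels.

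## I. Introduction

Many information measures are functions of an $\ell_\alpha$-norm, and their relation to the Shannon entropy has been studied repeatedly. Harremoës and Topsøe [2] settled the case $\alpha=2$, and Berry and Sanders [3] treated general sums $\sum_i\varphi(p_i)$. Sakai and Iwata [1] showed that, at a fixed entropy, one vector $\boldsymbol v_n$ maximizes all the norms and one vector $\boldsymbol w_n$ minimizes them. Joint ranges of two or more Rényi entropies are determined in [4], [5].

The proof in [1] deforms a given vector at constant entropy so that all its norms increase together. For $n=3$, the deformation takes mass from the middle component and gives it to the other two. We ask whether this mechanism is universal. Suppose that
$$\|\boldsymbol p\|_\alpha\le\|\boldsymbol q\|_\alpha\qquad\text{for all }\alpha>0.\tag{1}$$
Can $\boldsymbol p$ be deformed into $\boldsymbol q$ while no norm decreases? Can this be done three components at a time? Majorization [6] and its catalytic version [7], [8] do not apply, because they change the entropy strictly, whereas (1) forces equal entropies.

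Theorem 1 answers the first question affirmatively. In fact, it gives a monotone path between any two sorted vectors. Theorem 2 determines when three-point transfers suffice and how many are needed. They do not always suffice, and Theorem 3 determines when they do after both vectors are multiplied by a common vector, called a catalyst. Corollary 3 deduces a characterization of (1). Theorem 4 replaces the catalyst by many copies, for positive vectors under additional strict inequalities. Section III-D applies the results to uniformly focusing channels.

## II. Preliminaries

### A. Probability vectors and transfers

Let $\mathcal P_n$ be the set of $n$-ary probability vectors, and let $\boldsymbol p_\downarrow=(p_{[1]},\dots,p_{[n]})$ be the decreasing rearrangement of $\boldsymbol p$. A vector is *positive* if all its components are positive. For $X\sim\boldsymbol p$, the entropy $H(\boldsymbol p)$ and the varentropy $V(\boldsymbol p)$ are the mean and the variance of $-\ln p_X$.

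We extend the norms $\|\boldsymbol p\|_\alpha=(\sum_ip_i^\alpha)^{1/\alpha}$ to real orders through the power means
$$M_\alpha(\boldsymbol p)\triangleq\Big(\frac1n\sum_ip_i^\alpha\Big)^{1/\alpha}.$$
Here $M_0$ is the geometric mean, and $M_\alpha(\boldsymbol p)=0$ if $\alpha\le0$ and some $p_i=0$. Each $M_\alpha$ is continuous on $\mathcal P_n$. Expanding $\sum_i(q_i^\alpha-p_i^\alpha)$ at $\alpha=1$ shows that (1) implies $H(\boldsymbol p)=H(\boldsymbol q)$ and $V(\boldsymbol p)\le V(\boldsymbol q)$.

**Definition 1.** A *transfer* replaces three components $a,b,c$ by $a',b',c'$ with
$$a<a'\le b'<b\le c<c',$$
preserving the sum and the entropy. We write $\boldsymbol p\trianglelefteq\boldsymbol q$ if finitely many transfers, possibly none, turn $\boldsymbol p$ into a rearrangement of $\boldsymbol q$.

Let $\xi_{\boldsymbol p}\triangleq\ln(Up_X)$, where $U$ is uniform on $(0,1)$ and independent of $X$. Then $e^{\xi_{\boldsymbol p}}$ has density $t\mapsto\#\{i:p_i>t\}$, and $\xi_{\boldsymbol p}$ has mean $-H(\boldsymbol p)-1$ and variance $V(\boldsymbol p)+1$. With $y_+=\max\{y,0\}$, define for $\theta>0$
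$$L_{\boldsymbol p}(\theta)\triangleq\mathbb E(\xi_{\boldsymbol p}-\ln\theta)_+=\sum_{i:\,p_i>\theta}\Big(p_i\ln\frac{p_i}{\theta}-p_i+\theta\Big).$$

### B. Properties of three functions $S$, $F$ and $G$

Consider a pair $(\boldsymbol p,\boldsymbol q)$. If $p_i\ne q_i$, the open interval between them is a *segment*. It *starts* at $p_i$ and carries the sign of $q_i-p_i$. The pair is *aligned* if segments of opposite signs are disjoint. The segments then fall, from left to right, into *blocks* of alternating signs. The pair $(\boldsymbol p_\downarrow,\boldsymbol q_\downarrow)$ is always aligned, since $p_{[i]}<t<q_{[i]}$ and $q_{[j]}<t<p_{[j]}$ would give both $j<i$ and $i<j$.

Define
$$S(t)\triangleq\#\{i:q_i>t\}-\#\{i:p_i>t\},$$
$$F(\alpha)\triangleq\int_0^\infty S(t)\,t^{\alpha-1}dt=\frac1\alpha\sum_i(q_i^\alpha-p_i^\alpha),$$
$$G(\theta)\triangleq\int_0^\infty S(t)\Big(\ln\frac t\theta\Big)_+dt=L_{\boldsymbol q}(\theta)-L_{\boldsymbol p}(\theta).\tag{2}$$
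Almost everywhere, $S$ is the signed sum of the indicators of the segments. The function $F$ is defined for $\alpha>0$, and it is entire if both vectors are positive. It has the sign of $M_\alpha(\boldsymbol q)-M_\alpha(\boldsymbol p)$. We write $F_{\boldsymbol p,\boldsymbol q}$ when the pair must be named. All three functions are additive along a sequence of vectors.

The pair is *balanced* if $\int S=\int S\ln t=0$, that is, if the sums and the entropies agree.

**Lemma 1** (Laguerre's rule of signs [9, Part V, Problem 80]). If a nonzero step function $S$ with compact support in $(0,\infty)$ has $s$ sign changes, then $\int S(t)t^{\alpha-1}dt$ has at most $s$ real zeros, counted with multiplicity.

**Lemma 2.** Let $(\boldsymbol p,\boldsymbol q)$ be aligned and balanced, with $\boldsymbol p\ne\boldsymbol q$. Let $J$ be the convex hull of its segments.

(i) We have
$$G(\theta)=\int_0^\infty S(t)\Big(\ln\frac\theta t\Big)_+dt.\tag{3}$$
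Hence $G$ vanishes outside $J$, and just inside each end of $J$ it has the sign of the block at that end.

(ii) There are at least three blocks. If the blocks are $(+,-,+)$, then $G>0$ on $J$.

(iii) Wherever $F$ is defined,
$$\int_0^\infty G(\theta)\,\theta^{\alpha-2}d\theta=\begin{cases}F(\alpha)/(\alpha-1)^2,&\alpha\ne1,\\ \big(V(\boldsymbol q)-V(\boldsymbol p)\big)/2,&\alpha=1.\end{cases}$$

*Proof of Lemma 2:* The kernels in (2) and (3) differ by $\ln t-\ln\theta$, which gives (i).

With at most two blocks, either $S(t)$ or some $S(t)\ln(t/\theta)$ would have constant sign, contradicting balance. Next, $g(u)=G(e^u)$ is continuously differentiable, with
$$g'(u)=-\int_{e^u}^\infty S(t)\,dt,\qquad g''(u)=e^uS(e^u)\ \text{ a.e.}\tag{4}$$
Suppose the blocks are $(+,-,+)$. Within $J$, (3) gives $G>0$ up to and including the left end of the negative block, and (2) gives $G>0$ from its right end onward. Between these points $g$ is concave. This proves (ii).

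For (iii), apply Fubini's theorem to (2) if $\alpha>1$ and to (3) if $\alpha<1$. At $\alpha=1$, continuity gives the value $\frac12\int S\ln^2t=\frac12(V(\boldsymbol q)-V(\boldsymbol p))$. ∎

In particular, a transfer strictly increases $V$ and every $\ell_\alpha$-norm with $\alpha\ne1$.

## III. Results

We treat continuous deformations in Section III-A, transfers in Section III-B, catalysts in Section III-C, and channels in Section III-D.

### A. Monotone deformations

The following lemma finds a vector lying between two given vectors for all orders at once.

**Lemma 3.** Let $(\boldsymbol p,\boldsymbol q)$ be an aligned pair of distinct positive vectors in $\mathcal P_n$. There is $\boldsymbol r\in\mathcal P_n\setminus\{\boldsymbol p,\boldsymbol q\}$ such that each $r_i$ lies weakly between $p_i$ and $q_i$, and
$$F_{\boldsymbol p,\boldsymbol r}(\alpha)=\lambda(\alpha)F_{\boldsymbol p,\boldsymbol q}(\alpha),\qquad 0<\lambda(\alpha)<1,$$
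for all real $\alpha$.

*Proof of Lemma 3:* Let $F=F_{\boldsymbol p,\boldsymbol q}$ have $z$ real zeros, counted with multiplicity. By Lemma 1 there are at least $z+1$ blocks. Choose one segment from each of the last $z+1$ blocks, with signs $\sigma_0,\dots,\sigma_z$. Let $\varepsilon>0$ be less than a third of the length of every segment, and put
$$\Delta=\Big\{\boldsymbol e\in[0,\infty)^{z+1}:\sum_je_j=\varepsilon\Big\}.$$
For $\boldsymbol e\in\Delta$, let $\mu_j$ be the uniform probability measure on the initial piece of length $e_j$ of the $j$th chosen segment. If $e_j=0$, it is the point mass at the start.

Let $\Gamma(\boldsymbol e)$ be the set of $\boldsymbol c\in\Delta$ such that
$$\sum_j\sigma_jc_j\int t^{\alpha-1}d\mu_j(t)$$
vanishes at each real zero of $F$ to at least the same order. These are $z$ homogeneous linear equations in $\boldsymbol c$, with coefficients continuous in $\boldsymbol e$. Thus $\Gamma$ has convex values and a closed graph.

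If all $e_j>0$, the equations have a nonzero real solution. By Lemma 1 its components all have the same sign, so $\Gamma(\boldsymbol e)\ne\emptyset$. By compactness this extends to all $\boldsymbol e\in\Delta$. Kakutani's fixed point theorem now gives $\boldsymbol e\in\Gamma(\boldsymbol e)$.

Obtain $\boldsymbol r$ from $\boldsymbol p$ by moving the $j$th chosen component a distance $e_j$ along its segment. Then $F_{\boldsymbol p,\boldsymbol r}$ has all $z$ zeros of $F$. Since $F(1)=0$, we have $\boldsymbol r\in\mathcal P_n$. By Lemma 1, all $e_j$ are positive and $F_{\boldsymbol p,\boldsymbol r}$ has no further real zeros, even counting multiplicity. Hence $\lambda=F_{\boldsymbol p,\boldsymbol r}/F$ extends to a continuous function without zeros on $\mathbb R$. For large $\alpha$ both functions have the sign of the last block, so $\lambda>0$.

It remains to choose $\varepsilon$ so that $\lambda<1$. The step function of $(\boldsymbol r,\boldsymbol q)$ is bounded by $n$, never has the sign opposite to $S$, and has modulus at least one on the middle third of every original segment. Therefore its last block dominates the integral for $\alpha\ge\alpha_0$, and its first block dominates for $\alpha\le-\alpha_0$, with $\alpha_0$ independent of $\varepsilon$. The same holds for $S$. Thus $1-\lambda=F_{\boldsymbol r,\boldsymbol q}/F>0$ for $|\alpha|\ge\alpha_0$.

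Finally, let $\Pi$ be the monic polynomial with the $z$ real zeros of $F$. As $\varepsilon\to0$, $F_{\boldsymbol p,\boldsymbol r}\to0$ locally uniformly on $\mathbb C$. By the maximum principle, so does the entire function $F_{\boldsymbol p,\boldsymbol r}/\Pi$. Since $F/\Pi$ has no real zeros, $\lambda\to0$ uniformly on $[-\alpha_0,\alpha_0]$. ∎

**Theorem 1.** For any $\boldsymbol p,\boldsymbol q\in\mathcal P_n$, there is a Lipschitz path in $\mathcal P_n$ from $\boldsymbol p_\downarrow$ to $\boldsymbol q_\downarrow$ along which every component, every $M_\alpha$ with $\alpha\in\mathbb R$, and the Shannon entropy are weakly monotone.

*Proof of Theorem 1:* Assume first that $\boldsymbol p,\boldsymbol q$ are sorted and positive. Consider the probability vectors lying componentwise between them. Write $\boldsymbol r\preceq\boldsymbol r'$ if

- each $r'_i$ lies between $r_i$ and $q_i$, and
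- for each real $\alpha$, $F_{\boldsymbol r,\boldsymbol r'}(\alpha)$ is a nonnegative multiple of $F_{\boldsymbol p,\boldsymbol q}(\alpha)$.

This is a closed partial order, and comparable pairs are aligned.

Let $\mathcal C$ be a maximal chain in the compact set $\{\boldsymbol r:\boldsymbol p\preceq\boldsymbol r\preceq\boldsymbol q\}$. It contains $\boldsymbol p$ and $\boldsymbol q$. The closure of a chain is a chain, so $\mathcal C$ is compact. The map $\boldsymbol r\mapsto\|\boldsymbol r-\boldsymbol p\|_1$ embeds $\mathcal C$ isometrically in $\mathbb R$. If its image had a gap, Lemma 3 applied to the two ends of the gap would enlarge the chain. Hence $\mathcal C$ is a path. Along it the components and all $M_\alpha$ are monotone, and it is $2$-Lipschitz when parametrized on $[0,1]$ at constant speed.

For general vectors, approximate by positive ones and apply the Arzelà–Ascoli theorem. Pointwise limits of monotone functions are monotone. For the same reason $H=\lim_{\alpha\to1}\frac{\alpha}{1-\alpha}\ln\|\cdot\|_\alpha$ is monotone along the path. ∎

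**Corollary 1.** (i) Condition (1) holds if and only if $\boldsymbol p_\downarrow$ can be deformed continuously into $\boldsymbol q_\downarrow$ in $\mathcal P_n$, at constant entropy, with every $\ell_\alpha$-norm nondecreasing.

(ii) For any intervals $J_\alpha$, $\alpha\in\mathbb R$, the set of sorted $\boldsymbol p\in\mathcal P_n$ with $M_\alpha(\boldsymbol p)\in J_\alpha$ for all $\alpha$ is empty or path-connected.

*Proof of Corollary 1:* A monotone function stays between its end values. For (ii), sort each point of the path. ∎

**Remark 1.** The closest earlier result is that joint level sets of the first $k$ integer power sums of a sorted real vector are contractible (Arnold, Givental and Kostov; see [10]). Corollary 1(ii) gives only connectedness, but it allows any set of real orders as well as inequalities. In approximation theory, the property in Theorem 1 is called monotone path-connectedness [11]. The maximal chain argument is classical; see [12].

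### B. Three-point transfers

**Lemma 4.** Let $(\boldsymbol p,\boldsymbol q)$ be aligned and balanced, with $G\ge0$. Suppose it has $k\ge1$ segments, of which $\kappa$ are positive and lie between two negative segments. Then at most $k-2+(\kappa-2)_+$ transfers turn $\boldsymbol p$ into $\boldsymbol q$.

*Proof of Lemma 4:* By Lemma 2 there are at least three blocks, and the first and last are positive. Choose a segment from each of the first three blocks, starting at $a<b\le c$.

Let $y>0$ be at most the length of the second segment, and consider the equation
$$\int_a^{a+x}\ln t\,dt+\int_c^{c+y-x}\ln t\,dt=\int_{b-y}^b\ln t\,dt.\tag{5}$$
The left side is strictly decreasing in $x\in[0,y]$. It is too large at $x=0$ and too small at $x=y$. So (5) has a unique solution $x\in(0,y)$, which is continuous in $y$.

Let $\boldsymbol p^y$ be $\boldsymbol p$ with $(a,b,c)$ replaced by $(a+x,\,b-y,\,c+y-x)$, and put $\boldsymbol p^0=\boldsymbol p$. Let $y^*$ be the first value at which one of the three components reaches the end of its segment. For $0<y\le y^*$ this replacement is a transfer, and $(\boldsymbol p^y,\boldsymbol q)$ is aligned and balanced. Denote its function (2) by $G_y$. We use induction on $k$.

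*The case $\kappa=0$.* The blocks are $(+,-,+)$. Take $y=y^*$. Either $\boldsymbol q$ has been reached, or by Lemma 2(ii) we again have blocks $(+,-,+)$ and $G_y\ge0$, with fewer segments. So $k-2$ transfers suffice.

*The case $\kappa>0$.* There are at least five blocks. Let $y_0$ be the largest $y\in[0,y^*]$ with $G_y\ge0$. If $y_0=y^*$, one transfer decreases $k$ without increasing $\kappa$, and induction applies.

Suppose $y_0<y^*$, and let $\beta$ be the right end of the original second block. For $y>y_0$, the function $G_y$ is negative somewhere. It equals $G$ to the right of $c+y-x$. Also, $G_y\ge0$ to the left of the second block by (3), and $G_y$ is concave in $\ln\theta$ across that block by (4). Hence $G_y$ is negative somewhere in $[\beta,c+y-x]$.

Letting $y\downarrow y_0$ gives a zero $\theta_0\in[\beta,c']$ of $G_{y_0}$, where $c'$ is the third moved component at $y_0$. This zero is a minimum, so the derivative vanishes there too. By (2) and (4), the parts of $(\boldsymbol p^{y_0},\boldsymbol q)$ on the two sides of $\theta_0$ are separately balanced.

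Let $m$ segments of this pair contain $\theta_0$. They belong to the third block, and the segment starting at $c'$ is not among them. Cut them at $\theta_0$. We first move all components through the pieces to the left of $\theta_0$, and then through the pieces to the right.

The left problem has $k_1\ge m+2$ segments and blocks $(+,-,+)$. The right problem has $k_2=k+m-k_1<k$ segments. Its function (2) equals $G_{y_0}$ above $\theta_0$ and zero below, so it is nonnegative. No segment of the third block lies between negative segments any longer, so its parameter satisfies $\kappa_2\le\kappa-m-1$. The total number of transfers is at most
$$1+(k_1-2)+(k_2-2)+(\kappa_2-2)_+\le k-3+m+\kappa_2\le k-2+(\kappa-2).\qquad∎$$

**Theorem 2.** For $n\ge3$ and $\boldsymbol p,\boldsymbol q\in\mathcal P_n$, the following are equivalent:

(i) $\boldsymbol p\trianglelefteq\boldsymbol q$;

(ii) $H(\boldsymbol p)=H(\boldsymbol q)$ and $L_{\boldsymbol p}(\theta)\le L_{\boldsymbol q}(\theta)$ for all $\theta>0$;

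(iii) $\mathbb Ef(\xi_{\boldsymbol p})\le\mathbb Ef(\xi_{\boldsymbol q})$ for every convex $f:\mathbb R\to\mathbb R$.

When they hold, $\max\{n-2,\,2n-8\}$ transfers suffice. For every $n\ge3$, some pair requires this many.

*Proof of Theorem 2:* Lemma 2(ii) gives (i)⇒(ii). The equivalence of (ii) and (iii) is the usual description of the convex order by affine functions and the functions $(u-u_0)_+$. Lemma 4, applied to the sorted pair, gives (ii)⇒(i). It also gives the upper bound, since $k\le n$ and either $\kappa=0$ or $\kappa\le k-4$.

For the lower bound we may ignore normalization, since transfers commute with scaling. Fix $m\ge1$ and $0<a'<b'<1<d<e$, and take $c<1<c'$ close to $1$. The implicit function theorem gives $(a,b)$ near $(a',b')$ and $(d',e')$ near $(d,e)$ such that both pairs
$$(a,b,c,\dots,c)\to(a',b',1,\dots,1),\qquad(1,\dots,1,d,e)\to(c',\dots,c',d',e')$$
are balanced, where each repeated entry occurs $m$ times. By Lemma 2(ii), both have blocks $(+,-,+)$. Adding their functions $G$ shows that
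$$(a,b,c,\dots,c,d,e)\to(a',b',c',\dots,c',d',e')$$
has $G\ge0$ and $G(1)=0$.

In any sequence of transfers realizing this pair, each transfer contributes a nonnegative function to $G$ that is positive on its hull. So each transfer lies entirely in $[0,1]$ or entirely in $[1,\infty)$.

The number of components that are at least $1$ must grow by $m$. Only transfers of the first kind change it, each by at most one. The number of components exceeding $1$ must also grow by $m$. Only transfers of the second kind change it, each by at most one. Hence $2m$ transfers are needed when $n=m+4$. The same count for the first pair alone shows that $m$ are needed when $n=m+2$. ∎

As in [1], let $\bar{\boldsymbol v}_n(\boldsymbol p)$ and $\bar{\boldsymbol w}_n(\boldsymbol p)$ be the sorted vectors of entropy $H(\boldsymbol p)$ having the forms $(1-(n-1)s,s,\dots,s)$ and $(s,\dots,s,1-js,0,\dots,0)$, respectively.

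**Corollary 2.** For every $\boldsymbol p\in\mathcal P_n$, we have $\bar{\boldsymbol w}_n(\boldsymbol p)\trianglelefteq\boldsymbol p\trianglelefteq\bar{\boldsymbol v}_n(\boldsymbol p)$, each with at most $n-2$ transfers.

*Proof of Corollary 2:* The differences $\bar v_i-p_{[i]}$ are nondecreasing for $i\ge2$. The differences $p_{[i]}-\bar w_i$ are nonincreasing for $i\le j$ and nonnegative for $i\ge j+2$. In both cases, the only possible pattern with at least three blocks is $(+,-,+)$. Apply Lemmas 2 and 4. ∎

**Remark 2.** Theorem 2 parallels the Hardy–Littlewood–Pólya theorem, in which $n-1$ two-point transfers suffice [6]. Its proof follows the idea of mean-preserving spreads [13], here restricted so that every intermediate law comes from a vector in $\mathcal P_n$. Related characterizations with the variance fixed in place of the entropy appear in [14], [15]. The inequalities for sums $\sum_i\varphi(p_i)$ that follow from Corollary 2 are known from [3].

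### C. Catalysts and product distributions

Write $\boldsymbol p\otimes\boldsymbol r=(p_ir_j)_{i,j}$. The next lemma adapts the truncated Gaussian construction of Mu, Pomatto, Strack and Tamuz [16].

**Lemma 5.** Let $h:\mathbb R\to\mathbb R$ be continuous, zero outside $[A,B]$, and positive on $(A,A+\delta)\cup(B-\delta,B)$ for some $\delta>0$. Suppose $\int h(u)e^{\alpha u}du>0$ for all real $\alpha$. Then there are $s_1,\dots,s_l$, $l\ge1$, with $\sum_jh(u-s_j)\ge0$ for all $u$.

*Proof of Lemma 5:* By positivity near $B$, there is $\alpha_0>0$ such that
$$\int_w^Bh(v)e^{\alpha v-\varepsilon v^2}dv>0\qquad\text{for all }\alpha\ge\alpha_0,\ w<B,\ 0\le\varepsilon\le1.$$
Enlarging $\alpha_0$, the same holds for $\int_A^w$ when $\alpha\le-\alpha_0$ and $w>A$. By compactness, we can fix $\varepsilon\in(0,1]$ so that the integral over $[A,B]$ is also positive for $|\alpha|\le\alpha_0$.

Take $R$ with $2\varepsilon(A+R)\ge\alpha_0$ and $2\varepsilon(B-R)\le-\alpha_0$. Then
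$$\int_{-R}^Rh(u-s)e^{-\varepsilon s^2}ds=e^{-\varepsilon u^2}\int_{u-R}^{u+R}h(v)e^{2\varepsilon uv-\varepsilon v^2}dv$$
is positive for $A-R<u<B+R$. Indeed, the window $[u-R,u+R]$ either contains $[A,B]$, or cuts it on the left with $2\varepsilon u\ge\alpha_0$, or cuts it on the right with $2\varepsilon u\le-\alpha_0$.

Approximate the normalized measure $e^{-\varepsilon s^2}ds$ on $[-R,R]$ weakly by empirical measures of points $s_j\in[-R,R]$. Their convolutions with $h$ converge uniformly, so they are eventually positive on $[A-R+\delta,B+R-\delta]$. Outside this interval, every term $h(u-s_j)$ is nonnegative. ∎

By Theorem 2, deleting a zero component from each of two vectors does not affect the relation $\trianglelefteq$. The assumption on zeros below therefore loses nothing.

**Theorem 3.** Let $\boldsymbol p,\boldsymbol q\in\mathcal P_n$ with $\boldsymbol p_\downarrow\ne\boldsymbol q_\downarrow$, and suppose they do not both have a zero component. There is a finite probability vector $\boldsymbol r$ with $\boldsymbol p\otimes\boldsymbol r\trianglelefteq\boldsymbol q\otimes\boldsymbol r$ if and only if
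$$M_\alpha(\boldsymbol p)<M_\alpha(\boldsymbol q)\ \text{ for all real }\alpha\ne1,\qquad\text{and}\qquad V(\boldsymbol p)<V(\boldsymbol q).\tag{6}$$

*Proof of Theorem 3:* Either condition implies $H(\boldsymbol p)=H(\boldsymbol q)$, so the sorted pair is balanced. Put $h(u)=e^{-u}G(e^u)$ and $\hat h(\alpha)=\int h(u)e^{\alpha u}du$. Then $\hat h$ is the integral in Lemma 2(iii).

The function (2) of the product pair is $\sum_jr_jG(\theta/r_j)$, summed over $r_j>0$. By Theorem 2, $\boldsymbol r$ is a catalyst exactly when
$$\sum_jh(u-\ln r_j)\ge0\qquad\text{for all }u.\tag{7}$$
By (3), $h$ equals a constant $c$ on some half-line $(-\infty,u_0]$. Here $c$ is the number of zeros of $\boldsymbol p$ minus that of $\boldsymbol q$.

Suppose (7) holds. Then $c\ge0$, so $\boldsymbol q$ is positive. The left side of (7) has transform $\hat h(\alpha)\sum_jr_j^\alpha$, and so it is not identically zero. Thus $\hat h>0$ wherever $F$ is defined. This gives (6), since the orders $\alpha\le0$ are automatic if $\boldsymbol p$ has a zero.

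Conversely, assume (6). Then $\boldsymbol q$ is positive and $\hat h>0$ wherever $F$ is defined. Letting $\alpha\to\infty$ shows that the last block is positive. If $\boldsymbol p$ is positive, letting $\alpha\to-\infty$ shows that the first block is positive too. Lemma 5 then applies to $h$, and $r_j=e^{s_j}/\sum_ie^{s_i}$ satisfies (7).

If $\boldsymbol p$ has a zero, then $c>0$, and again the first block is positive. For $T>1-u_0$, put
$$h_T(u)=h(u)\min\{1,(u+T)_+\}\le h(u).$$
For $\alpha\le0$,
$$\hat h_T(\alpha)\ge e^{\alpha u_0}\Big(c\,(u_0+T-1)-\int_{u_0}^\infty|h|\Big),$$
which is positive once $T$ reaches some $T_0$. Also $\hat h_{T_0}>0$ on some half-line $[\alpha_1,\infty)$. As $T$ grows, $\hat h_T$ increases, and it tends to $\hat h>0$ on $(0,\infty)$. By compactness of $[0,\alpha_1]$, some $\hat h_T$ is positive on all of $\mathbb R$. Lemma 5 applied to $h_T$ gives (7). ∎

We can now describe condition (1), which involves only positive orders, in terms of transfers.

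**Corollary 3.** Condition (1) holds if and only if $(\boldsymbol q,0)$ is a limit of vectors $\boldsymbol q'\in\mathcal P_{n+1}$ such that $(\boldsymbol p,0)\otimes\boldsymbol r\trianglelefteq\boldsymbol q'\otimes\boldsymbol r$ for some $\boldsymbol r$ depending on $\boldsymbol q'$.

*Proof of Corollary 3:* The norms are continuous, multiplicative and nondecreasing under transfers. This proves the "if" part.

Now assume (1). If $\boldsymbol q$ is deterministic, so is $\boldsymbol p$, and there is nothing to prove. Otherwise, obtain $\boldsymbol q'$ from $(\boldsymbol q,0)$ by a small transfer (5) with $a=0$. This makes the inequalities for $V$ and for all positive $\alpha\ne1$ strict. Letting $\alpha\to0$ in $\sum_ip_i^\alpha\le\sum_iq_i^\alpha$ shows that $\boldsymbol q$ has no more zeros than $\boldsymbol p$. So $\boldsymbol q'$ has fewer zeros than $(\boldsymbol p,0)$. Delete the common zeros and apply Theorem 3. ∎

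**Corollary 4.** If $n\le4$, then $\boldsymbol p\otimes\boldsymbol r\trianglelefteq\boldsymbol q\otimes\boldsymbol r$ implies $\boldsymbol p\trianglelefteq\boldsymbol q$. This implication fails for every $n\ge5$.

*Proof of Corollary 4:* If a catalyst exists and $\boldsymbol p_\downarrow\ne\boldsymbol q_\downarrow$, the proof of Theorem 3 shows that the first and last blocks are positive. With at most four segments, the blocks are $(+,-,+)$, so $\boldsymbol p\trianglelefteq\boldsymbol q$.

For $n=5$, take a positive $\boldsymbol p$ with distinct components. The functions $\sum_ip_i\ln^jp_i$, $0\le j\le3$, have independent gradients by the Vandermonde determinant. Hence they take the same values at some nearby $\boldsymbol q\ne\boldsymbol p$. Then $F$ has a zero of order four at $1$, and by Lemma 1 no other real zero. Exchanging the vectors if necessary, we have $F\ge0$.

The varentropies agree, so Lemma 2(iii) shows that $G$ is negative somewhere. A sufficiently small transfer applied to $\boldsymbol q$ preserves this negativity and makes (6) hold. For $n>5$, append the same positive components to both vectors and normalize. ∎

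**Theorem 4.** Let $\boldsymbol p,\boldsymbol q\in\mathcal P_n$ be positive and satisfy (6), with $p_{[1]}<q_{[1]}$ and $p_{[n]}<q_{[n]}$. Then $\boldsymbol p^{\otimes N}\trianglelefteq\boldsymbol q^{\otimes N}$ for all sufficiently large $N$.

*Proof of Theorem 4:* Put $P=\boldsymbol p^{\otimes N}$, $Q=\boldsymbol q^{\otimes N}$ and $H=H(\boldsymbol p)=H(\boldsymbol q)$. Let $G_N$ be the function (2) of $(P,Q)$. Suppose that $G_N(\theta)<0$ for some $\theta=\theta_N$ and infinitely many $N$. By (2) and (3), $q_{[n]}^N<\theta<p_{[1]}^N$. Along a subsequence,
$$N^{-1}\ln\theta\to x,\qquad t_N\triangleq(\ln\theta+NH)/\sqrt N\to t\in[-\infty,\infty].$$
In each of three cases we show that $G_N(\theta)>0$ eventually, a contradiction.

*Case 1: $t$ is finite.* Let $Z$ be standard normal. The central limit theorem and uniform integrability give
$$G_N(\theta)/\sqrt N\to\mathbb E\big(\sqrt{V(\boldsymbol q)}\,Z-t\big)_+-\mathbb E\big(\sqrt{V(\boldsymbol p)}\,Z-t\big)_+>0.$$

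*Case 2: $t=\pm\infty$ and $x=-H$.* Using the sign of $t$, write
$$G_N(\theta)=\mathbb E\big(\pm(\xi_Q-\ln\theta)\big)_+-\mathbb E\big(\pm(\xi_P-\ln\theta)\big)_+.$$
Fix $v$ with $V(\boldsymbol p)<v<V(\boldsymbol q)$. For small $|s|$, we have $\mathbb Ee^{s(\xi_P+NH)}\le2e^{Nvs^2/2}$. Take $s=t_N/(v\sqrt N)$, which tends to zero, and use $(\pm y)_+\le e^{sy}/|s|$. The second expectation is then eventually at most $\sqrt N\,e^{-t_N^2/(2v)}$.

The first expectation is at least $\sqrt N\,\Pr\{\pm(\xi_Q-\ln\theta)\ge\sqrt N\}$. Restrict to $U\ge1/2$ and apply the moderate deviation principle [17, Theorem 3.7.1]. This gives the lower bound $\sqrt N\,e^{-(1+o(1))t_N^2/(2V(\boldsymbol q))}$, which is larger.

*Case 3: $x\ne-H$.* Let $d(y)=y\ln(y/\theta)-y+\theta$, and put
$$\varphi_+=d\,\mathbf 1_{y>\theta},\qquad\varphi_-=d\,\mathbf 1_{y<\theta},\qquad\varphi_0=\theta-\varphi_-.$$
Write $\varphi[P]=\sum_i\varphi(P_i)$. Since $d[P]=d[Q]$,
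$$G_N(\theta)=\varphi_+[Q]-\varphi_+[P]=\varphi_0[Q]-\varphi_0[P]=\varphi_-[P]-\varphi_-[Q].$$
The nonnegative functions $\varphi_+,\varphi_0,\varphi_-$ are at most $C_\alpha\theta(y/\theta)^\alpha$ for $\alpha>1$, $0<\alpha<1$ and $\alpha<0$, respectively. Let $\Lambda_{\boldsymbol p}(\alpha)=\ln\sum_ip_i^\alpha$. In the corresponding ranges,
$$\varphi[P]\le\theta\,e^{N(\Lambda_{\boldsymbol p}(\alpha)-\alpha x+o(1))},\tag{8}$$
and likewise for $Q$.

On the other hand, $\varphi_+,\varphi_0\ge\theta/10$ for $y\ge2\theta$, and $\varphi_-\ge\theta/10$ for $y\le\theta/2$. Since $\ln p_{[n]}<x<\ln q_{[1]}$, Cramér's theorem [17, Theorem 2.2.3] shows that $Q$ has $e^{N(a+o(1))}$ components above $2\theta$ and $P$ has $e^{N(b+o(1))}$ components below $\theta/2$, where
$$a=\min_{\alpha\ge0}\big(\Lambda_{\boldsymbol q}(\alpha)-\alpha x\big),\qquad b=\min_{\alpha\le0}\big(\Lambda_{\boldsymbol p}(\alpha)-\alpha x\big).$$
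By (6), $\Lambda_{\boldsymbol p}<\Lambda_{\boldsymbol q}$ on $(0,\infty)\setminus\{1\}$ and $\Lambda_{\boldsymbol q}<\Lambda_{\boldsymbol p}$ on $(-\infty,0)$. At $0$ the two functions agree, and $\Lambda'_{\boldsymbol p}(0)<\Lambda'_{\boldsymbol q}(0)$.

Suppose $x>\Lambda'_{\boldsymbol p}(0)$. The minimizer defining $a$ is not $1$, because $x\ne-H$. Let $\alpha$ be this minimizer if it is positive, and a small positive number otherwise. Then $\Lambda_{\boldsymbol p}(\alpha)-\alpha x<a$, so (8) for $\varphi_+$ or $\varphi_0$ gives $G_N(\theta)>0$.

Otherwise $x<\Lambda'_{\boldsymbol q}(0)$. The same choice on the negative axis gives $\alpha<0$ with $\Lambda_{\boldsymbol q}(\alpha)-\alpha x<b$, and we use $\varphi_-$. ∎

**Remark 3.** Theorem 3 is an equal-entropy counterpart of the theorem of Klimesh [7] and Turgut [8], with a strict varentropy inequality in place of their strict entropy inequality. Pereira and Plosker [18] used Mellin transforms to study catalysis and its higher-order versions. For majorization, results analogous to Corollary 3 and Theorem 4 are due to Aubrun and Nechita [19] and Jensen [20]. Case 3 above follows their large deviation approach. Cases 1 and 2 are needed because the entropies coincide.

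### D. Applications for uniformly focusing channels

A channel with $n$ inputs is *uniformly focusing* if the columns $(P_{Y|X}(y\mid x))_x$ are rearrangements of one another. Under the uniform input, every posterior distribution is then a rearrangement of a single $\boldsymbol p\in\mathcal P_n$, and Gallager's function is
$$E_0(\rho)=\rho\ln n-\ln\|\boldsymbol p\|_{1/(1+\rho)}.$$
Every $\boldsymbol p$ arises in this way, from additive noise modulo $n$. Thus (1) says that one $E_0$ curve lies above another for all $\rho>-1$.

The bounds on $E_0$ in [1, Theorem 3] have the following finite-length counterpart. Draw $K$ codewords of length $N$ independently and uniformly. Let $I_{N,K}(\boldsymbol p)$ be the mutual information between a uniform message and the channel output, averaged over the code. The proof below shows that it depends on the channel only through $\boldsymbol p$.

**Theorem 5.** If $\boldsymbol p\trianglelefteq\boldsymbol q$, then $I_{N,K}(\boldsymbol p)\ge I_{N,K}(\boldsymbol q)$ for all $N,K\ge1$. In particular, we have the tight bounds
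$$I_{N,K}(\bar{\boldsymbol v}_n(\boldsymbol p))\le I_{N,K}(\boldsymbol p)\le I_{N,K}(\bar{\boldsymbol w}_n(\boldsymbol p)).$$
Under the hypotheses of Theorem 4, there is $N_0$ such that $I_{N,K}(\boldsymbol p)\ge I_{N,K}(\boldsymbol q)$ for all $N\ge N_0$ and all $K$.

*Proof of Theorem 5:* For fixed $y$ and uniform $X$, the ratio $P_{Y|X}(y\mid X)/P_Y(y)$ is distributed as $np_J$, with $J$ uniform on $\{1,\dots,n\}$. Let $Z_{jl}$ be independent copies of this variable, and let $\eta(z)=z\ln z$. Expanding the mutual information against the product output distribution gives
$$I_{N,K}(\boldsymbol p)=N\big(\ln n-H(\boldsymbol p)\big)-\mathbb E\,\eta\Big(\frac1K\sum_{j=1}^K\prod_{l=1}^NZ_{jl}\Big).$$

Condition on all but one of the $Z_{jl}$. The last expectation becomes
$$\frac1n\sum_i\varphi(p_i)=\varphi(0)+\frac1n\,\mathbb E\,\varphi'(e^{\xi_{\boldsymbol p}}),\qquad\varphi(y)=\eta(A+By),$$
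for some $A,B\ge0$. If $B>0$, then $\varphi'(e^u)=B\big(1+\ln(A+Be^u)\big)$ is convex in $u$. By Theorem 2(iii), replacing $\boldsymbol p$ by $\boldsymbol q$ in this variable does not decrease the expectation. Replacing the variables one at a time proves the first claim.

Corollary 2 gives the two bounds, which are attained by additive noise channels. For the last claim, apply the first to one use of the $N$-fold channels, using Theorem 4. ∎

## IV. Conclusion

The previous works [1]–[5] determine extreme values of entropies under finitely many constraints. We have studied instead the order defined by all the norms together. Every simultaneous norm inequality comes from a monotone deformation within the same alphabet. Three-point transfers realize exactly the pairs for which $\xi_{\boldsymbol p}$ precedes $\xi_{\boldsymbol q}$ in the convex order. With a catalyst and one spare letter, they realize all the remaining pairs up to an arbitrarily small error.

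The path of Theorem 1 is not explicit, and we have not bounded the size of the catalyst. Theorem 4 gives only a sufficient condition, and it leaves open the case of equal largest or equal smallest components.
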